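# Optimal Composition of Local Predictors for Random Fields on Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random field on a large network has to be forecast piece by piece. Shalizi (2003) asserted that nothing is lost when the pieces are the local causal states. We show that these states can lose everything, and replace the assertion by a sharp theorem. For any field and any family of space-time windows, we bound the information lost by combining the windows' minimal sufficient statistics. For every memory profile decaying to zero, a single field attains the bound for all families at once. This identifies exactly which windows compose, and yields local states that, under finite memory, are jointly minimal sufficient and recursively updatable. We also disprove Shalizi's Markov field conjecture. Finally, for three broad classes of discrete fields, we prove that the original states do compose for almost every choice of noise.

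## 1 Introduction

The causal state of a time series is the conditional law of its future given its past (Knight, 1975; Crutchfield and Young, 1989). On a large network this object is too big to estimate. Shalizi (2003) therefore gave each space-time point a *local* causal state, the law of its future light-cone given its past light-cone. His Global Prediction theorem (Theorem 3 there) says that the local states at one time are jointly sufficient for the future of the whole network. Goerg and Shalizi (2012) cite it to justify working with single points. Rupe and Crutchfield (2020) base a forecasting method on the temporal Markov property deduced from the same argument.

There is reason for caution. In decentralized inference, locally sufficient statistics of dependent data need not be jointly sufficient, and the usual sufficient conditions involve a latent variable that decouples the observers (Xu and Chen, 2012; Blocker and Meng, 2013). The hope was that light-cone geometry removes the difficulty. The closest positive result we know is the factorization of the field's density into one-step light-cone predictions (Goerg and Shalizi, 2013, Proposition 2.3). It concerns states at all times, and does not say what the states at one time reveal about the more distant future.

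The Global Prediction theorem is in fact false, even for an elementary cellular automaton. Our main result, Theorems 1 and 2, replaces it with the exact worst-case loss, for windows of any shape on any locally finite network. The upper bound needs no assumption on the field. It shows that the right window is a single past light-cone whose apex lies in the future. For fields of finite memory, the resulting states depend on finitely many observations and together are *equivalent* to the global causal state (Theorem 3).

We then ask how typical the failure of the original states is. Theorem 5 shows that they compose for almost every noise channel in three classes of discrete models, one of which contains every binary cellular automaton. That theorem covers fields started at a finite time, and stationary fields on finite networks. For stationary fields on infinite networks we obtain only a weak-coupling result.

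Section 2 fixes notation. Section 3 proves the loss formula and constructs the new states. Section 4 treats transitions and Markov properties, and Section 5 treats generic discrete fields.

## 2 Notation and Preliminaries

### 2.1 The Network and Its Cones

The network is a connected, locally finite graph with at least two vertices. It has vertex set $V$, distance $d$ and closed balls $B(v,r)$. We take the propagation speed to be one; an integer speed $c$ reduces to this case on joining all vertices within distance $c$.

A *point* is a pair $p=(v,t)\in V\times\mathbb Z$. It carries a random variable $X_p=X(v,t)$ with values in a standard Borel space. We write $X_W$ for the configuration on a set $W$ of points. For $0\le k\le\infty$, the past cone of depth $k$ is
$$C_k(v,t)=\{(u,t-j): j\in\mathbb Z,\ 0\le j\le k,\ d(u,v)\le j\},$$
and $C=C_\infty$. The future cone of $(v,t)$ is $\{(u,t+j):j\ge1,\ d(u,v)\le j\}$.

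Given a present time $t$, the *past* consists of all points at times $\le t$, and the *future* of all later points. Their configurations are $X^-$ and $X^+$. A finite set $D$ of future points is *closed* if, whenever $p\in D$, it contains every future point of $C(p)$. The future is an increasing union of closed sets.

### 2.2 Mutual Information

The conditional mutual information $I[Y;E\mid F]$, in bits, is the expected relative entropy of the law of $Y$ given $(E,F)$ from its law given $F$. It vanishes exactly when $Y$ and $E$ are independent given $F$. It obeys the chain rule and the data-processing inequality, and is continuous under increasing limits in $Y$ (Gray, 1990).

In particular, if $F$ is a function of $G$ and $G$ is a function of $E$, then
$$I[Y;E\mid F]=I[Y;G\mid F]+I[Y;E\mid G]\ \ge\ I[Y;E\mid G].\tag{1}$$
"Function" always means measurable function, up to null sets.

### 2.3 Memory

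Let $O(p)$ be the set of all points other than $p$ that are no later than $p$.

**Definition 1 (Memory Profile).** The memory profile of the field is
$$\delta_p(k)=I\big[X_p;X_{O(p)}\mid X_{C_k(p)\setminus\{p\}}\big],\qquad 0\le k\le\infty.$$
The field is *causal* if $\delta_p(\infty)=0$ for all $p$. It has *memory $m$* if $\delta_p(m)=0$ for all $p$.

By (1), $\delta_p(k)$ is non-increasing in $k$. Causality says that each value is generated from its past cone with fresh noise. Probabilistic cellular automata have memory one.

### 2.4 Windows and Their States

A *window* is any set $W$ of points. Its past and future parts are $W^-$ and $W^+$. Its *state* $S_W$ is the conditional law of $X_{W^+}$ given $X_{W^-}$. This is the minimal sufficient statistic for that prediction problem, and in particular
$$I[X_{W^+};X_{W^-}\mid S_W]=0.\tag{2}$$
The local causal state $S(v,t)$ is the state of the union of the past and future cones of $(v,t)$.

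**Definition 2 (Composition).** A *window system* is a countable family of windows, and $T$ denotes the list of their states. Its *loss* on a closed set $D$ is $I[X_D;X^-\mid T]$. The states *compose* if $X^+$ and $X^-$ are independent given $T$, that is, if the loss on every closed set is zero.

The loss is the extra expected logarithmic penalty for forecasting $X_D$ from $T$ rather than from the entire past.

## 3 Construction and Properties of Composable Predictors

### 3.1 Failure of the Local Causal States

We begin with rule 90, one of the additive automata whose local causal states were studied by Rupe and Crutchfield (2019). On $\mathbb Z$, let
$$X(v,t+1)=X(v-1,t)+X(v+1,t)+\eta(v,t+1)\pmod 2,$$
with independent noise bits $\eta$ of mean $\varepsilon\ne1/2$. Take the stationary field in which each time slice consists of independent fair bits.

**Proposition 1 (Rule 90).** *The local causal states of this field are constant, and they do not compose.*

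*Proof.* Fix $h\ge1$. Condition on the noise after time $-h$ and on $X(i,-h)$ for $|i|\le h$. This fixes the configuration on $C_h(0,0)$. For $k\ge1$, $X(k,0)$ is $X(k+h,-h)$ plus a function of the $X(i,-h)$ with $-h\le i<k+h$. The symmetric statement holds for $k\le-1$. Since $h$ is arbitrary, the $X(k,0)$ with $k\neq0$ are independent fair bits given the whole past cone of $(0,0)$.

List the sums $Y_k=X(k-1,0)+X(k+1,0)$ in the order $k=0,1,-1,2,-2,\dots$. Each involves one of these fair bits that no earlier sum involves. So $(Y_k)$ is independent of the past cone. The whole future is a function of $(Y_k)$ and future noise, so $S(0,0)$ is constant, and likewise every other local state. But $X(0,1)$ is not independent of the past. ∎

The gap in the original argument is that (2) need not survive conditioning on the contents of a second cone. The separate independence statements therefore cannot be assembled into one graphical model.

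### 3.2 The Loss from Composition

Call a cone $C_k(p)$ *covered* if it lies inside a single window of the system, or lies entirely in the future. For a future point $p$, the cone $C_0(p)=\{p\}$ is always covered.

**Theorem 1 (Global Prediction).** *For every random field, every window system and every closed set $D$,*
$$I[X_D;X^-\mid T]\ \le\ \sum_{p\in D}\ \inf\{\delta_p(k): C_k(p)\text{ is covered}\}.\tag{3}$$

*Proof.* Order $D$ by time, breaking ties arbitrarily. Let $H_p$ be the configuration on the points of $D$ that precede $p$, and put $E_p=(X^-,H_p)$. By the chain rule,
$$I[X_D;X^-\mid T]=\sum_{p\in D} I[X_p;E_p\mid T,H_p].\tag{4}$$

Fix $p$ and a covered cone $C_k(p)$. Let $W$ be a window containing this cone. If the cone lies in the future, take $W$ to be the cone itself, whose state is constant. Let $F$ be the configuration on the future part of $C_k(p)\setminus\{p\}$. Because $D$ is closed, $F$ is a function of $H_p$. Two applications of (1) give
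$$
\begin{aligned}
I[X_p;E_p\mid T,H_p]&\le I[X_p;E_p\mid S_W,F]\\
&=I[X_p;X_{W^-}\mid S_W,F]+I[X_p;E_p\mid X_{W^-},F].
\end{aligned}
$$

The pair $(X_p,F)$ is a function of $X_{W^+}$, so the first term vanishes by (2) and the chain rule. The pair $(X_{W^-},F)$ determines the configuration on $C_k(p)\setminus\{p\}$. By (1), the second term is therefore at most $I[X_p;E_p\mid X_{C_k(p)\setminus\{p\}}]$. This is at most $\delta_p(k)$, since $E_p$ is a function of $X_{O(p)}$. Take the infimum over $k$ and sum over $p$. ∎

### 3.3 A Worst-Case Field

The bound cannot be improved for any network, any window system or any profile decaying to zero. The construction uses the classical additive scheme for sharing a secret (see Karnin, Greene and Hellman, 1983).

**Theorem 2 (Sharpness).** *For each vertex $v$, let $\gamma_v(0)\ge\gamma_v(1)\ge\cdots$ be finite numbers tending to $\gamma_v(\infty)=0$. There is a stationary causal field with $\delta_{(v,t)}(k)=\gamma_v(k)$ for which (3) is an equality, for every window system and every closed set. If $\gamma_v(m)=0$ for all $v$, then each vertex has a finite alphabet and positive transition probabilities.*

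*Proof.* For $k\ge1$ put $w_{v,k}=\gamma_v(k-1)-\gamma_v(k)$. Whenever $w_{v,k}>0$, choose $n$ with $\log_2n>w_{v,k}$, and a strictly positive law on $\mathbb Z_n$ with entropy $\log_2n-w_{v,k}$.

For each such $k$ and each $p=(v,t)$, form a *block* of variables $(U_q)_{q\in C_k(p)}$ in $\mathbb Z_n$. Those with $q\ne p$ are independent and uniform, and
$$U_p=\sum_{q\ne p}U_q+\eta,$$
where $\eta$ is independent with the chosen law. Every proper subfamily of a block is independent and uniform. The entropy of the whole block falls short of the maximum by $w_{v,k}$. Hence, however the block is split into two nonempty parts, their mutual information is $w_{v,k}$.

Make all blocks independent. Let $X_q$ list the variables placed at $q$, indexed by the depth of the block, the vertex of its apex, and the time lag to its apex. This field is stationary.

Given $X_{O(p)}$, the coordinates of $X_p$ are independent. Those from blocks with a later apex are uniform. The coordinate from the block of depth $j$ with apex $p$ is a known shift of its noise. Given only the configuration on $C_k(p)\setminus\{p\}$, the same description holds, except that the coordinates with $j>k$ become uniform. Relative entropy adds over independent coordinates, so
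$$\delta_p(k)=\sum_{j>k}w_{v,j}=\gamma_v(k).$$
This description, with local finiteness, also proves the last sentence of the theorem.

Now fix a window system and a closed set $D$. Call a block *hidden* if its apex is in $D$ and its cone is not covered. Each window state is a product measure over blocks. A window contains only a proper subfamily of a hidden block, so the corresponding factor is uniform whatever the past may be. Thus $T$ is a function of the other blocks, and is independent of the hidden ones.

Each hidden block has a nonempty past part, and its future part lies in $D$. By data processing and independence, the loss is at least the sum of $w_{v,k}$ over any finite set of hidden blocks. For $p\in D$ at vertex $v$, the covered depths form an initial segment. So the weights of the hidden blocks with apex $p$ add up to $\inf\{\gamma_v(k):C_k(p)\text{ is covered}\}$. This matches (3). ∎

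**Corollary 1 (Composition Criterion).** *Let $m\ge1$. The states of a window system compose for every field of memory $m$ if and only if $C_m(p)$ is covered for every future point $p$.*

*Proof.* Sufficiency is Theorem 1. For necessity, apply Theorem 2 with $\gamma_v(k)=1$ for $k<m$ and $\gamma_v(k)=0$ otherwise. An uncovered $C_m(p)$ then costs one bit. ∎

In particular, the local causal states fail on every network, already at memory one. Their windows contain one point of the present time slice, whereas $C_1(v,t+1)$ contains at least two.

### 3.4 Cut Cones

The criterion suggests moving the apex of the past cone forward, and letting the present cut the cone in two.

**Definition 3 (Cut-Cone State).** Fix $m\ge1$. The cut-cone state $R(v,t)$ is the state, at present time $t$, of the window $C(v,t+m)$. The future part of this window, a finite set, is the *cap* of $(v,t)$.

For $m=1$ these are the one-step predictive states of Goerg and Shalizi (2013). Their factorization essentially gives the sufficiency claim in part (iii) below for that case.

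**Theorem 3 (Optimality of Cut Cones).**

*(i) For a causal field, the loss of the cut-cone states on $D$ is at most*
$$\sum_{(v,t+j)\in D,\ j>m}\delta_{(v,t+j)}(j-1).\tag{5}$$

*(ii) Suppose no window of some system contains a set $B(v,m+1)\times\{t\}$. In the field of Theorem 2, the loss of that system is at least (5).*

*(iii) If the field has memory $m$, each $R(v,t)$ is a function of finitely many past values. The list $(R(v,t))_{v\in V}$ and the global causal state, the law of $X^+$ given $X^-$, are functions of each other.*

*Proof.* Let $p=(v,t+j)$. If $j\le m$, then $C(p)\subseteq C(v,t+m)$ is covered, and $\delta_p(\infty)=0$. If $j>m$, then $C_{j-1}(p)$ lies in the future. Theorem 1 gives (i).

For $j>m$, the cone $C_j(p)$ contains $B(v,m+1)\times\{t\}$. Under the hypothesis of (ii) it is not covered, so Theorem 2 gives (ii).

For (iii), let $D$ be the cap of $(v,t)$, and let $Q$ be the past part of $\bigcup_{p\in D}C_m(p)$. This is a finite subset of $C(v,t+m)$. Write (4) with $X_Q$ in place of $T$. By (1), each term is at most $\delta_p(m)=0$. So the law of $X_D$ given $X^-$ is a function of $X_Q$, and therefore equals $R(v,t)$. In particular $R(v,t)$ is a marginal of the global causal state. Conversely, (5) vanishes, so the global causal state is a function of the list. ∎

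Thus the first $m$ steps of any causal field are predicted without loss. For a stationary causal field on a finite network, the loss on the entire future is at most $\sum_v\sum_{k\ge m}\delta_{(v,0)}(k)$. On $\mathbb Z^d$, no system whose windows meet the present within balls of radius $m$ does better in the worst case, however far they extend at other times.

## 4 Structure of the Fields of States

Shalizi (2003) also sought recursive updating and Markov properties. The cut-cone states have the first, and the temporal form of the second.

### 4.1 Transition Properties

Let $\Pi=(R(u,t))_{u\in B(v,1)}$ be the parent states of $(v,t+1)$. Let $F$ be the new data, the configuration on $B(v,m)\times\{t+1\}$.

**Theorem 4 (Recursion and Temporal Markov Property).** *If the field has memory $m$, then $R(v,t+1)$ is a function of $(\Pi,F)$. Given $\Pi$, it is independent of the entire past up to time $t$, and hence of all earlier states.*

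*Proof.* Let $D$ be the future part of $C(v,t+m+1)$ at present time $t$. Every point of $D$ except the apex has its whole cone inside $C(u,t+m)$ for some $u\in B(v,1)$. The depth-$m$ cone of the apex lies in the future. Theorem 1, applied to these windows alone, shows that $X_D$ is independent of $X^-$ given $\Pi$.

Write $X_D=(F,Y)$, where $Y$ is the configuration on the cap of $(v,t+1)$. By the proof of Theorem 3(iii), $R(v,t+1)$ is the law of $Y$ given everything up to time $t+1$, and it is a function of $(X^-,F)$. It is therefore the law of $Y$ given $(X^-,F)$. By the independence just shown, this is the law of $Y$ given $(\Pi,F)$. Both claims follow, since $F$ is independent of $X^-$ given $\Pi$. ∎

### 4.2 Markov Properties of the Original States

The next example refutes both Theorem 5 (the temporal Markov property) and Conjecture 1 (the Markov field property) of Shalizi (2003). Take two adjacent vertices $u,v$, and $0<\alpha<1$. Let $X$ be the stationary solution of
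$$X(w,t)=\tfrac{\alpha}{2}Y_{t-1}+\xi(w,t),\qquad Y_t=X(u,t)+X(v,t),$$
with independent standard Gaussian noise $\xi$.

**Proposition 2 (No Markov Field).** *The local causal states of this field do not compose and do not form a Markov chain. Nor do they form a Markov random field of any finite range.*

*Proof.* The law of the future depends on the past through $Y_t$, and each variable at time $t+1$ has conditional mean $\alpha Y_t/2$. Given the past cone of $(w,t)$, the variable $Y_t$ is Gaussian with variance one and mean
$$M(w,t)=\alpha Y_{t-1}+\xi(w,t).$$
So $S(w,t)$ may be identified with $M(w,t)$.

The Gaussian vector $(Y_{t-1},\xi(u,t),\xi(v,t))$ is nondegenerate. Moving it along $(1,-\alpha,-\alpha)$ fixes both states and changes $Y_t$. Hence $Y_t$ is not a function of the present states, and they do not compose.

Put $Z_t=M(u,t)+M(v,t)=Y_t+\alpha Y_{t-1}$. Then $Y_t=\sum_{k\ge0}(-\alpha)^kZ_{t-k}$. The mean of $M(u,t+1)$ given all earlier states is therefore $\alpha Y_t$. This is not a function of the states at time $t$, so the states are not a Markov chain.

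Finally, $N_t=M(u,t)-M(v,t)$ is white noise independent of $Z$. The spectral density of $Z$ is proportional to
$$f(z)=\frac{(1+\alpha z)(1+\alpha/z)}{(1-\alpha z)(1-\alpha/z)},\qquad |z|=1.$$
Let $\rho$ be $M(u,0)$ minus its conditional mean given all other states. For a Markov field of finite range, $\rho$ would be a nontrivial finite sum $\sum a_sZ_s+\sum b_sN_s$. Its variance $\sigma^2$ would be positive, since both spectral densities are. As $\rho$ is orthogonal to every state but $M(u,0)$, we would have $\operatorname{Cov}(\rho,Z_s)=\sigma^2\mathbf 1\{s=0\}$. Then $f(z)\sum a_sz^s$ would be a nonzero constant. This is impossible, because the rational function $f$ vanishes at $z=-\alpha$. ∎

## 5 Generic Composition for Discrete Fields

The failure of rule 90 depends on an exact balance of probabilities. We now show that in many discrete models the original states compose once the noise is in general position.

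### 5.1 Rules and Channels

Fix a finite alphabet $\mathcal A$ with at least two letters, and a memory $m\ge1$. Each point $p=(v,t)$ has a list of *parents* in $C_m(p)\setminus\{p\}$, the same for all $t$ up to time translation. Each vertex has a *type* $\tau$ and a *rule* $\phi_v$, which maps parent values into a finite set $K_\tau$. Write $\phi_p$ for the output of the rule at $p$.

Each type has a *channel* $\theta_\tau$, which assigns to each $k\in K_\tau$ a strictly positive law $\theta_\tau(k)$ on $\mathcal A$. Given all earlier values, the values at one time are independent, and $X_p$ has law $\theta_\tau(\phi_p)$. "Almost every $\theta$" refers to the product of the uniform measures on these simplices.

We consider two regimes:

- **Started.** The field is constant before time $1-m$. It has an arbitrary law, not depending on $\theta$, at times $1-m,\dots,0$. It follows the dynamics afterwards, and the present is any $t\ge m$.
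- **Stationary.** The network is finite and the field has its stationary law.

**Theorem 5 (Generic Composition).** *In either regime, the local causal states compose for almost every $\theta$ in each of the following cases.*

*(a) The memory is one, each vertex has its own type, and the rules are arbitrary.*

*(b) The rules are injective, and the memory and types are arbitrary.*

*(c) The model is a binary cellular automaton. That is, $\mathcal A=\{0,1\}$, $V$ is $\mathbb Z^d$ or a discrete torus, there is one type, and $\phi_{(v,t+1)}=\phi\big((X(v+i,t))_{i\in N}\big)$ for an arbitrary rule $\phi$ and a finite set $N\subset V$.*

As in Meek's (1995) proof that almost all Bayesian networks are faithful, we place the exceptional parameters in zero sets of polynomials. The work lies in showing that the polynomials are nonzero, and that what the separate states reveal can be put together.

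Let $\ell$ be a configuration of the past cone of $(w,t)$, and let $p$ lie in its future cone. Let $\mu=(\mu_\tau)$ assign a law on $\mathcal A$ to each type. Give the parents of $p$ inside the past cone their values from $\ell$. Draw the other parents independently, each from the law $\mu_\tau$ of its own type. Let $Q_{p,\ell}(\mu)$ be the resulting law of $\phi_p$. It is a polynomial in $\mu$ and does not involve $\theta$.

**Lemma 1 (What a Generic State Reveals).** *For almost every $\theta$, the following holds for all such $w,t,p$. If $\ell$ and $\ell'$ have the same local causal state, then $Q_{p,\ell}$ and $Q_{p,\ell'}$ are the same polynomial. In the started regime, $\ell$ and $\ell'$ range over configurations of positive probability.*

*Proof.* Consider the started regime. There are finitely many cone configurations, and which of them have positive probability does not depend on $\theta$. Fix distinct letters $a,b$. The difference
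$$\Delta(\theta)=\mathrm P_\theta(X_p=a\mid\ell)-\mathrm P_\theta(X_p=a\mid\ell')$$
is a rational function of finitely many coordinates of $\theta$, with positive denominator.

Suppose $Q_{p,\ell}(\mu)$ and $Q_{p,\ell'}(\mu)$ give different probabilities to an output $k$, for some $\mu$. By continuity we may take $\mu$ strictly positive. Let $\tau$ be the type of $p$. Define $\theta^\varepsilon$ by setting every row of every channel $\theta_\sigma$ equal to $\mu_\sigma$, except that
$$\theta^\varepsilon_\tau(k)=\mu_\tau+\varepsilon(\mathbf 1_a-\mathbf 1_b).$$
Then
$$\Delta(\theta^\varepsilon)=\varepsilon\big[\mathrm P_{\theta^\varepsilon}(\phi_p=k\mid\ell)-\mathrm P_{\theta^\varepsilon}(\phi_p=k\mid\ell')\big].$$

At $\varepsilon=0$, all values at positive times are independent of each other and of the initial data. The parents of $p$ are at positive times, because $t\ge m$. So as $\varepsilon\to0$ the bracket tends to the nonzero difference we started with.

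Thus $\Delta$ is not identically zero, and its zero set is null. Off that set, $\ell$ and $\ell'$ have different states. There are only countably many choices of $w,t,p,\ell,\ell'$.

In the stationary regime, let $h$ be the larger of $m$ and the diameter of the network. Every past cone at time $t$ contains all points at times $\le t-h$. Given the last $m$ of these complete slices, later values are independent of earlier ones. The states are therefore those of the started field at time $h$ with uniform initial law, and the first case applies. ∎

*Proof of Theorem 5.* Take $\theta$ as in Lemma 1.

(a) Let $p=(v,t+1)$, and let $(w,t)$ be one of its parents. Then $p$ is in the future cone of $(w,t)$, and no other parent of $p$ is in the past cone. The other parents have distinct types. Taking the $\mu_\tau$ to be point masses, we see that $S(w,t)$ determines the function
$$z\mapsto\phi_v(X(w,t),z)$$
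of the other parents' values.

Suppose two parent configurations give the same such function at every parent. Change one into the other a coordinate at a time. No step alters $\phi_v$. So the states determine every $\phi_{(v,t+1)}$, and these outputs determine the law of the future.

(b) Let $(y,s)$ be a past parent of a future point $p=(v,s')$. Then $d(y,v)\le(t-s)+(s'-t)$. Choose $w$ on a shortest path from $y$ to $v$ with $d(y,w)\le t-s$ and $d(w,v)\le s'-t$. The past cone of $(w,t)$ contains $(y,s)$, and its future cone contains $p$. Since $\phi_v$ is injective, $Q_{p,\ell}$ determines $X(y,s)$. So the states determine every past value that the future dynamics reads.

(c) If $\phi$ is constant, the future is independent of the past. Otherwise let $k=\phi(0,\dots,0)$, and let $\mathrm P_s$ make the inputs $x_i$ independent bits of mean $s$. The polynomial $g(s)=\mathrm P_s(\phi=k)$ has $g(0)=1>g(1/2)$. Differentiating one input at a time gives the Margulis–Russo formula (Russo, 1981):
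$$g'(s)=\sum_{i\in N}J_i(s),\qquad J_i(s)=\mathrm P_s(\phi=k\mid x_i=1)-\mathrm P_s(\phi=k\mid x_i=0).$$
So some $J_i$ is a nonzero polynomial. For $p=(w-i,t+1)$, the polynomial $Q_{p,\ell}$ then distinguishes the two values of $X(w,t)$. The states therefore determine the whole present configuration. ∎

At weak coupling, the last argument also reaches stationary fields on infinite lattices.

**Proposition 3 (Weak Coupling).** *In case (c), let $\phi$ be a nonconstant rule with outputs in $\{0,1\}$. Let $\theta_j$ be the probability of the letter $1$ given output $j$. Suppose $\theta_1\ne\theta_0$ and*
$$2(|N|-1)\,|\theta_1-\theta_0|<\max_i|J_i(\theta_0)|.$$
*Then the local causal states compose for every field that obeys the dynamics at all times. The right side is positive for all but finitely many $\theta_0$.*

*Proof.* Choose a maximizing $i$, and let $p=(w-i,t+1)$. The state $S(w,t)$ determines $\mathrm P(X_p=1\mid\ell)$, and hence $\mathrm P(\phi_p=k\mid\ell)$. Given $X(w,t)$ and everything before time $t$, the other parents of $p$ are independent bits with means in $\{\theta_0,\theta_1\}$. Couple them to bits of mean $\theta_0$. This puts $\mathrm P(\phi_p=k\mid\ell)$ within $(|N|-1)|\theta_1-\theta_0|$ of $\mathrm P_{\theta_0}(\phi=k\mid x_i=X(w,t))$. The two resulting intervals are disjoint, so the state determines $X(w,t)$. The last claim holds because some $J_i$ is a nonzero polynomial. ∎

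### 5.2 Necessity of the Hypotheses

**Proposition 4 (Robust Failures).** *Case (a) of Theorem 5 is false with memory two. Case (c) is false with three letters.*

*Proof.* *Memory two.* Take vertices $1,2,3,r$, with every edge present except the one between $1$ and $3$. Vertices $1,2,3$ have no parents, so they emit independent bits. Vertex $r$ has the rule
$$\phi_{(r,t+1)}=X(1,t)+X(2,t-1)+X(3,t-1)\pmod 2.$$
The stationary field splits into independent blocks, each consisting of a value at $r$ and its three parents.

Call the parents of $(r,t+1)$, in the order displayed, $A_1,A_2,A_3$. The past cone of $(1,t)$ contains $A_1,A_2$ but not $A_3$. The other three cones contain $A_2,A_3$ but not $A_1$. So the states are functions of $A_1+A_2$, $A_2+A_3$ and the other blocks. Flipping all three bits preserves these and changes the output of the rule. Both triples have positive probability, so composition fails whenever $\theta_r(0)\ne\theta_r(1)$.

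*Three letters.* Take $V=\mathbb Z$, with sites at most five apart adjacent, and $\mathcal A=\{0,1,2\}$. Write $*$ for any nonzero letter. The rule at $u$ reads the word at sites $u-5,\dots,u$. It outputs $1$ on the words
$$1{*}00{*}0\qquad\text{and}\qquad 2{*}0{*}00,$$
and $0$ otherwise.

Occurrences of the shapes ${*}{*}00{*}0$ and ${*}{*}0{*}00$ at different positions cannot overlap. Indeed, each contains ${*}{*}$ only at its start, and each ends in $0$.

Suppose site $v$ carries a nonzero letter, and let $z$ be the rest of the configuration. Define $\iota z$ by exchanging sites $v+3$ and $v+4$ if one of the two shapes starts at $v$, and by $\iota z=z$ otherwise. Then $\iota$ is an involution. Because shapes do not overlap, the configurations $(1,z)$ and $(2,\iota z)$ give the same rule output at every site.

Now suppose $X(v-2,t-1)=X(v-1,t-1)=0$, an event visible in the past cone of $(v,t)$. The rule outputs at $(v+3,t)$ and $(v+4,t)$ are then both $0$. So the conditional law of $z=(X(y,t))_{y\ne v}$ given the cone is symmetric in these two sites, and hence invariant under $\iota$. It also does not depend on $X(v,t)$. It follows that $S(v,t)$ is the same whether $X(v,t)$ is $1$ or $2$. No other past cone at time $t$ contains this point.

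For $t\ge2$ there is positive probability that this event occurs and that one of the shapes starts at $(v,t)$. In that case the states ignore the choice between $1$ and $2$, although both choices have positive conditional probability and give different outputs at $(v+5,t+1)$. So composition fails whenever $\theta(0)\ne\theta(1)$. ∎

## 6 Conclusion

Whether local predictors are guaranteed to compose depends on whether each dependence that crosses the present fits inside one window. The worst-case loss is exactly the information carried by the dependences that do not fit. The original light-cone windows fail this test on every network. Cut cones pass it, and under finite memory they give a local, recursive description of the global causal state. The original states nevertheless compose for almost every noise channel in three broad classes of discrete fields. It remains open whether that generic statement extends to stationary fields on infinite networks at strong coupling.

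## References

Blocker, A. W. and Meng, X.-L. (2013). The potential and perils of preprocessing: building new foundations. arXiv:1309.6790.

Crutchfield, J. P. and Young, K. (1989). Inferring statistical complexity. *Physical Review Letters* 63, 105–108.

Goerg, G. M. and Shalizi, C. R. (2012). LICORS: light cone reconstruction of states for non-parametric forecasting of spatio-temporal systems. arXiv:1206.2398.

Goerg, G. M. and Shalizi, C. R. (2013). Mixed LICORS: a nonparametric algorithm for predictive state reconstruction. *Proceedings of AISTATS*. arXiv:1211.3760.

Gray, R. M. (1990). *Entropy and Information Theory*. Springer.

Karnin, E. D., Greene, J. W. and Hellman, M. E. (1983). On secret sharing systems. *IEEE Transactions on Information Theory* 29, 35–41.

Knight, F. B. (1975). A predictive view of continuous time processes. *Annals of Probability* 3, 573–596.

Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *Proceedings of UAI*. arXiv:1302.4973.

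Rupe, A. and Crutchfield, J. P. (2019). Spacetime symmetries, invariant sets, and additive subdynamics of cellular automata. arXiv:1812.11597.

Rupe, A. and Crutchfield, J. P. (2020). Spacetime autoencoders using local causal states. arXiv:2010.05451.

Russo, L. (1981). On the critical percolation probabilities. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 56, 229–237.

Shalizi, C. R. (2003). Optimal nonlinear prediction of random fields on networks. *Discrete Mathematics and Theoretical Computer Science* AB(DMCS), 11–30. arXiv:math/0305160.

Xu, G. and Chen, B. (2012). The sufficiency principle for decentralized data reduction. arXiv:1207.3265.
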